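# Short Proofs of the Jin–Fu Coverage Theorems for Quantile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Fu proved two theorems on the probability that a simulated quantile lies within a given tolerance of the true one. For a continuous, strictly increasing distribution function and negatively dependent samples, this probability tends to one exponentially fast, with a Chernoff exponent at least that of independent sampling. For a coordinatewise monotone function of independent inputs evaluated on a stratified grid, it equals one at a finite sample size. We give a direct, self-contained proof of each. The first applies the definition of negative dependence at random thresholds. The second compares two grids by counting, and it halves the required number of strata per input. Both proofs also cover distributions with atoms, after a correction at one endpoint that we show to be necessary.

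## 1 Introduction

A quantile such as Value-at-Risk (VaR) must often be estimated by simulation. One then wants to know the **coverage probability**, the chance that the estimate is within a tolerance $\varepsilon$ of the true value. Avramidis and Wilson (1998) used induced correlation to improve quantile estimators, and Jin and Fu (2001) obtained finite-sample bounds on coverage. Their Theorem 3.1, which they designate as their main result, is an exponential bound under negative dependence. Their Theorem 4.1 gives coverage one for an estimator built on a grid. We prove both and keep their numbering. All comparisons are with the 2001 paper, as we have not been able to consult the journal version, Jin, Fu and Xiong (2003).

The original proof of Theorem 3.1 rests on three lemmas: a product moment inequality, closure of negative dependence under monotone maps, and a general large deviations bound. The original proof of Theorem 4.1 adds a recursion of conditional distribution functions, and shows at each stage that a large deviations rate is infinite.

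Shorter routes can be assembled from work on other problems, and we borrow from that work. Panconesi and Srinivasan (1997) extended the bound of Chernoff (1952) to negatively correlated indicators by expanding the moment generating function. Impagliazzo and Kabanets (2010) obtained such bounds by testing a random subset of the indicators; see also Mulzer (2018). Our random thresholds are a form of their random subset.

For grids with $n$ points on each of $d$ axes, integration error of order $d/n$ is classical for bounded functions that are nondecreasing in every variable; see Papageorgiou (1993). That class omits the VaR example of Jin and Fu, in which the direction of monotonicity changes. The shortest earlier route we know to the general case is the hybrid argument of Cai and Daskalakis (2017, Lemma 1), combined with a one-dimensional discrepancy estimate. Like that argument, and like the method of bounded differences (McDiarmid 1989), ours changes one coordinate at a time.

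The simplifications are as follows.

- **Theorem 3.1.** Up to a constant factor, each moment generating function in the theorem is the probability of an orthant with a random corner. The definition of negative dependence bounds it directly, and all three lemmas become unnecessary. Compared with specializing the argument of Impagliazzo and Kabanets, the saving is small: independence of the thresholds replaces a sum over subsets. We do not claim a new method for Chernoff bounds.

- **Theorem 4.1.** We compare the grid with another grid, rather than with the input distribution. The proof is then a finite count followed by one expectation. It needs no generating functions or conditional distributions, and none of the intermediate product measures and iterated integrals of the hybrid argument.

- **Constants.** The condition $n>2d/c$ of Jin and Fu becomes $n>d/c$, where $c>0$ is the probability margin defined in Section 4. No smaller multiple of $d/c$ works in general.

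Section 2 gives the definitions. Sections 3 and 4 contain the two proofs. Section 5 treats the VaR example, and Section 6 concludes.

## 2 Preliminary Results

### 2.1 Negative Dependence

**Definition 2.1:** Random variables $Y_1,\dots,Y_n$ are *negatively dependent* if, for all real $t_1,\dots,t_n$,

$$P[Y_i\le t_i\text{ for all }i]\le\prod_{i=1}^n P[Y_i\le t_i],\tag{1}$$

$$P[Y_i\ge t_i\text{ for all }i]\le\prod_{i=1}^n P[Y_i\ge t_i].\tag{2}$$

By taking limits, both inequalities also hold when some of the $t_i$ are infinite.

### 2.2 Latin Hypercube Sampling

The *strata* are the intervals $((i-1)/n,\,i/n)$, $i=1,\dots,n$. Latin Hypercube Sampling (McKay, Beckman and Conover 1979) generates

$$U_k^{(j)}=\frac{\pi_k(j)-U^*_{jk}}{n},\qquad j=1,\dots,n,\quad k=1,\dots,d.$$

Here the $\pi_k$ are uniform random permutations of $\{1,\dots,n\}$, the $U^*_{jk}$ are uniform on $(0,1)$, and all of these are independent. Thus each $U_k^{(j)}$ is uniform on $(0,1)$, the $d$ sequences are independent, and each sequence has exactly one point in every stratum.

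### 2.3 Coverage in Terms of Two Counts

Let the output $Y$ have distribution function $F$, and write $F^{-1}(u)=\min\{t:F(t)\ge u\}$. Fix $0<r<1$ and $\varepsilon>0$, and put

$$\xi_r=F^{-1}(r),\qquad p_-=P[Y\le \xi_r-\varepsilon],\qquad p_+=P[Y<\xi_r+\varepsilon].$$

We always have $p_-<r\le p_+$. If $F$ is strictly increasing, then $p_+\ge F(\xi_r+\varepsilon/2)>r$.

Given $m$ simulated outputs, the sample quantile $\widehat\xi$ is the $\lceil mr\rceil$th smallest, which is the inverse of their empirical distribution function at $r$. Let $S_-$ count the outputs that are at most $\xi_r-\varepsilon$, and let $S_+$ count those strictly below $\xi_r+\varepsilon$. Then $\widehat\xi\le\xi_r-\varepsilon$ exactly when $S_-\ge mr$, and $\widehat\xi<\xi_r+\varepsilon$ exactly when $S_+\ge mr$. Hence

$$|\widehat\xi-\xi_r|\ge\varepsilon\quad\Longleftrightarrow\quad S_-\ge mr\ \text{ or }\ S_+<mr.\tag{3}$$

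## 3 Large Deviation Results for Quantiles

In this section $m=n$, and $\widehat\xi(n)$ is the sample quantile of $Y_1,\dots,Y_n$.

**Theorem 3.1:** Let $Y_1,\dots,Y_n$ be negatively dependent with common distribution function $F$. Then

$$P\big[|\widehat\xi(n)-\xi_r|\ge\varepsilon\big]\le e^{-n\Delta_-(\varepsilon,n)}+e^{-n\Delta_+(\varepsilon,n)},\tag{4}$$

where

$$\Delta_-(\varepsilon,n)=\sup_{\lambda\ge0}\Big(\lambda r-\frac{\log E e^{\lambda S_-}}{n}\Big),\qquad 
\Delta_+(\varepsilon,n)=\sup_{\lambda\le0}\Big(\lambda r-\frac{\log E e^{\lambda S_+}}{n}\Big).$$

If $p_+>r$, and in particular if $F$ is strictly increasing, then

$$\Delta_-(\varepsilon,n)\ge\sup_{\lambda\ge0}\big(\lambda r-\log(1-p_-+p_-e^{\lambda})\big)>0,\tag{5}$$

$$\Delta_+(\varepsilon,n)\ge\sup_{\lambda\le0}\big(\lambda r-\log(1-p_++p_+e^{\lambda})\big)>0.\tag{6}$$

The middle terms are the values of $\Delta_-$ and $\Delta_+$ for independent samples, for which $S_\pm$ are binomial.

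**Proof:** By Markov's inequality, the first event on the right of (3) has probability at most $Ee^{\lambda(S_--nr)}$ for every $\lambda\ge0$. The second has probability at most $Ee^{\lambda(S_+-nr)}$ for every $\lambda\le0$. Taking infima and adding gives (4).

Let $\lambda\ge0$ and $\theta=e^{-\lambda}$. Draw thresholds $T_1,\dots,T_n$, independently of each other and of the sample, equal to $+\infty$ with probability $\theta$ and to $\xi_r-\varepsilon$ otherwise. Consider the event that $Y_i\le T_i$ for all $i$. Given the sample, it says that $n-S_-$ specified thresholds are infinite. Given the thresholds, its probability is bounded by (1). Therefore

$$E\,\theta^{\,n-S_-}=P[Y_i\le T_i\text{ for all }i]\le E\prod_{i=1}^nF(T_i)=\big(\theta+(1-\theta)p_-\big)^n.$$

Dividing by $\theta^n$ gives $Ee^{\lambda S_-}\le(1-p_-+p_-e^\lambda)^n$.

For $\lambda\le0$, put $\theta=e^\lambda$, and let each threshold be $-\infty$ with probability $\theta$ and $\xi_r+\varepsilon$ otherwise. The same two conditionings, now with (2), give

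$$Ee^{\lambda S_+}=P[Y_i\ge T_i\text{ for all }i]\le\big(\theta+(1-\theta)(1-p_+)\big)^n=(1-p_++p_+e^\lambda)^n.$$

This proves the first inequalities in (5) and (6). Finally, the function $\lambda r-\log(1-p+pe^\lambda)$ vanishes at $\lambda=0$ and has derivative $r-p$ there. Since $p_-<r<p_+$, both suprema are positive. □

**Remark:** Jin and Fu state their Theorem 3.1 in a subsection on continuous distributions. For continuous $F$ we have $S_+=\sum_i I(Y_i\le\xi_r+\varepsilon)$ almost surely, so (4)–(6) are their (18)–(20). We have corrected two misprints in accordance with their proof: an extra $\exp[-n\,\cdot\,]$ in the definitions of $\Delta_\pm$, and $\Delta_+$ in place of $\Delta_-$ in their (20).

**Remark:** Keep $\xi_r$, $p_\pm$ and $S_\pm$ fixed, but estimate $\xi_r$ by the $L$th smallest output. Then (3) and (4) hold with the level $r$ replaced by $L/n$, and so do (5) and (6) whenever $p_-<L/n<p_+$. For arbitrary $F$ it suffices that $p_-<L/n<r$. This gives their Theorem 3.2 on discontinuous distributions, with the strict inequality in the definition of $S_+$.

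## 4 The Grid Quantile Estimate

Now let $Y=h(X_1,\dots,X_d)$, where the $X_k$ are independent with distribution functions $G_k$, and $h$ is a Borel function on a product of intervals containing their ranges. Call $h$ *monotone* if it is monotone along every line parallel to a coordinate axis. The direction may depend on the line. Since each $G_k^{-1}$ is nondecreasing, the function

$$f(u_1,\dots,u_d)=h\big(G_1^{-1}(u_1),\dots,G_d^{-1}(u_d)\big)$$

is then monotone on $(0,1)^d$ in the same sense.

The estimator $\widehat\xi^*(n)$ of Jin and Fu is the sample quantile of the $m=n^d$ outputs

$$f\big(U_1^{(i_1)},\dots,U_d^{(i_d)}\big),\qquad 1\le i_1,\dots,i_d\le n.$$

By Section 2.2, each of these has distribution function $F$. Hence $ES_\pm=n^dp_\pm$.

**Theorem 4.1:** If $h$ is monotone and $c=\min(p_+-r,\ r-p_-)>0$, then

$$P\big[|\widehat\xi^*(n)-\xi_r|<\varepsilon\big]=1\qquad\text{for all } n>d/c.$$

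**Proof:** Call $A=A_1\times\dots\times A_d$ a *grid* if each $A_k$ consists of one point from every stratum. Let $S_\pm(A)$ be the two counts for the outputs $f(u)$, $u\in A$. The estimator uses a random grid.

Suppose that grids $A$ and $B$ differ only in their $k$th factor. They lie on the same $n^{d-1}$ lines parallel to the $k$th axis. On each line, the condition being counted ($f\le\xi_r-\varepsilon$ or $f<\xi_r+\varepsilon$) defines an initial or final segment of $(0,1)$. All strata except at most one lie wholly inside or wholly outside this segment, so the counts of $A$ and $B$ on that line differ by at most one. Summing over the lines, and changing the $d$ factors in turn, we obtain

$$|S_\pm(A)-S_\pm(B)|\le dn^{d-1}\qquad\text{for any two grids }A,B.$$

Fix $A$, let $B$ be the random grid, and take expectations. This gives

$$|S_\pm(A)-n^dp_\pm|\le dn^{d-1}<cn^d.$$

Thus $S_-(A)<n^dr<S_+(A)$ for every grid $A$, and (3) completes the proof. □

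**Remark:** Jin and Fu use $c'=\min(F(\xi_r+\varepsilon)-r,\ r-F(\xi_r-\varepsilon))$ and require $n>2d/c'$. Unless $Y$ has an atom at $\xi_r+\varepsilon$, we have $c'=c$, so their theorem follows. For arbitrary $F$ with $c'>0$, count $f\le\xi_r+\varepsilon$ in place of $f<\xi_r+\varepsilon$. The same proof then gives

$$P\big[\xi_r-\varepsilon<\widehat\xi^*(n)\le\xi_r+\varepsilon\big]=1\qquad\text{for all }n>d/c'.$$

The next example shows that a correction at this endpoint is needed in both theorems if atoms are allowed.

**Example (an atom at the endpoint):** Let $F$ be strictly increasing and continuous except at $1$, with

$$F(-1)=0.01,\qquad F(0)=0.5,\qquad F(1-)=0.51,\qquad F(1)=0.99.$$

Take $r=1/2$ and $\varepsilon=1$, so that $\xi_r=0$ and $c'=0.49$. Let $d=1$, $h(x)=x$ and $n=5>2d/c'$. The grid estimate is $F^{-1}(V)$ with $V$ uniform on $(0.4,0.6)$. It equals $1$ with probability $0.45$, so coverage of $(-1,1)$ is less than one.

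In Theorem 3.1 with the same $F$ and $n=1$, the error probability is $1/2$. If $S_+$ counted outputs that are at most $1$, the right side of (4) would be $4\sqrt{0.01\cdot0.99}<0.4$. □

**Example (sharpness of the constant):** Fix $d$, let the inputs be uniform on $(0,1)$, and let $h=\min(x_1,\dots,x_d)$. Then $F(t)=1-(1-t)^d$ on $[0,1]$. For $n\ge3$, take $r=F(1/n)$ and $\varepsilon=1/n-1/n^2$. Since $F(t)=dt+O(t^2)$, we have $nc\to d$ as $n\to\infty$.

With probability $n^{-d}$, all $d$ sampled points in the first stratum are at most $1/n^2=\xi_r-\varepsilon$. In that case $S_-=n^d-(n-1)^d=n^dr$, and coverage fails by (3). So $d/c$ cannot be replaced by $\kappa d/c$ for any fixed $\kappa<1$. □

**Corollary 4.1:** Suppose that $h$ is monotone and that, for some $\delta>0$, $F$ is differentiable on $[\xi_r-\delta,\xi_r+\delta]$ with $F'\ge c_0>0$. If $n>d/(c_0\delta)$, then $|\widehat\xi^*(n)-\xi_r|\le d/(nc_0)$ almost surely. Consequently,

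$$\big|E\widehat\xi^*(n)-\xi_r\big|\le\frac{d}{nc_0},\qquad \operatorname{Var}\big[\widehat\xi^*(n)\big]\le\Big(\frac{d}{nc_0}\Big)^2.$$

**Proof:** Continuity gives $F(\xi_r)=r$. For $d/(nc_0)<\varepsilon<\delta$, the mean value theorem gives $c\ge c_0\varepsilon>d/n$, so Theorem 4.1 applies. Let $\varepsilon$ decrease to $d/(nc_0)$ along a sequence. The moment bounds follow, since the variance is at most $E(\widehat\xi^*(n)-\xi_r)^2$. □

Jin and Fu prove this for $d=1$, with $3/(nc_0)$ as the bound, and ask about $d>1$. Their Theorem 4.1 would also give the extension, with a larger constant. In terms of the $m=n^d$ evaluations of $h$, the error bound has order $m^{-1/d}$.

## 5 Application: Value-at-Risk Estimation

In the lognormal model considered by Jin and Fu, the loss is

$$Y=h(X_1,X_2)=s_0\big(1-e^{a+bX_1X_2}\big),\qquad s_0,b>0.$$

Here $X_1$ and $X_2$ are the independent Box–Muller factors of a standard normal variable, with

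$$G_1^{-1}(u)=\sqrt{-2\log(1-u)},\qquad G_2^{-1}(u)=-\cos\pi u.$$

On $(0,\infty)\times[-1,1]$, the function $h$ decreases in $x_2$. It is nonincreasing in $x_1$ when $x_2\ge0$ and nondecreasing when $x_2\le0$. It is therefore monotone in the sense of Section 4, although it has no fixed direction in $x_1$.

The distribution function of $Y$ is continuous, and it is strictly increasing on $(-\infty,s_0)$. Hence $c>0$ for every $r$ and $\varepsilon$. Theorem 4.1 gives coverage one for $n>2/c$, where the original condition was $n>4/c$. The guarantee thus needs about one quarter as many evaluations of the loss.

## 6 Conclusions

Coverage of a quantile is decided by two counts. Under negative dependence, their generating functions are multiples of orthant probabilities, and the exponential bound follows from the definition. For a monotone function on a stratified grid, each count varies by at most $dn^{d-1}$ over all grids, so it stays within that distance of its mean. When the margin $c$ is positive, this gives coverage one for $n>d/c$ without any large deviations theory.
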